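\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newcommand{\fn}{\mathcal{F}^\uparrow_0}
\newcommand{\Shop}{S^{\mathrm{hop}}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\allowdisplaybreaks

\begin{document}

\title{Tight Bounds on the Segregation Penalty \\ of Per-Flow Buffers in Fluid Networks \\ under Concave Piecewise-Linear Arrival Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds on the Segregation Penalty of Per-Flow Buffers}
\institute{}
\maketitle

\begin{abstract}
A private buffer for every flow can require more memory than one shared buffer per server. Wildberger, Hamscher and Schmitt call the difference the \emph{segregation penalty} and measure it at a single FIFO server. We prove tight bounds on it for lossless fluid networks with concave piecewise-linear arrival curves and fixed routes of at most $H$ servers.
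Under FIFO with convex piecewise-linear service curves, the worst-case end-to-end backlogs of the flows sum to at most \emph{twice} the sum of the worst-case server backlogs. This holds in every topology if line rates are unbounded, in feed-forward networks with arbitrary line rates, and for constant-rate links in locally feed-forward networks, which include those with symmetric shortest-path routing. With a separate queue per flow and hop, the factor is $2H$. Both factors are best possible.
We then let the scheduler vary, for links of finite rate. In locally feed-forward networks, no work-conserving scheduler with shared buffers needs less memory than a static per-flow reservation given by a linear program. On trees and two-stage switches, no scheduler at all does. Over all networks, in contrast, the supremum of the ratio between optimal private and optimal shared memory is exactly $H$. A link speedup of order $\log H$ is necessary and sufficient to reduce it to a constant.
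\end{abstract}

\section{Introduction}

A lossless network has to provide memory for its worst case. It can keep one buffer per server, shared by all flows, or it can give each flow a buffer of its own, as with fixed virtual output queues in a switch. In the second design, every buffer must cover the worst case of its flow, although these worst cases need not occur together. Network Calculus (NC) \cite{cruz91,leboudec,dnc} is the standard framework in which the two designs can be compared.

Wildberger, Hamscher and Schmitt \cite{whs} size the private buffers at one First-In First-Out (FIFO) server. For piecewise-linear (PWL) curves, they find the member of Cruz's family of residual service curves \cite{cruz98},
\begin{equation}\label{eq:theta}
  \beta^1_\theta(t)=[\beta(t)-\alpha_2(t-\theta)]^+\wedge\delta_\theta(t),\qquad \theta\ge0,
\end{equation}
that gives the smallest backlog bound. They call the relative excess of the summed per-flow bounds over the aggregate bound the \emph{segregation penalty}, and they evaluate it numerically. A designer who has to choose between the two designs needs more. How large can the penalty be? Does it grow in a network? Is it caused by FIFO, or by the separation of the buffers itself?

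Some answers are known for a single link. Georgiadis, Gu\'erin and Parekh \cite{ggp} compare schedulers under several memory allocation schemes for token-bucket flows. Building on \cite{emw}, Lo Presti et al.\ \cite{lopresti} show for peak-rate limited token buckets that an optimal split of rate and buffer is as good as sharing. The resources of aggregated and separate guaranteed-service flows are compared in \cite{sks}. For FIFO networks, the literature computes bounds for a given instance \cite{plp,ludb}, and the exact method of \cite{bs} needs a mixed-integer program of exponential size. In adversarial queueing, idling and spare bandwidth are known to reduce the size of shared buffers \cite{mp,mpr}. We are not aware of a tight comparison of private and shared memory in networks. The single-link results cannot be applied hop by hop, because upstream servers both smooth and bunch the traffic.

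We make the following contributions, all for fluid flows with PWL concave arrival curves on fixed routes of at most $H$ servers:
\begin{itemize}
\item In Section~\ref{sec:fifo}, we prove that the FIFO penalty is at most $100\%$ if each flow has one buffer for its end-to-end backlog. The bound compares the exact worst cases and does not depend on size, load or route length. It covers all topologies with unbounded line rates, feed-forward networks with any line rates, and locally feed-forward networks of constant-rate links. For queues per flow and hop, the factor $2$ becomes $2H$. Both are tight.
\item In Section~\ref{sec:res}, we show for finite line rates that a static reservation removes the penalty. It needs no more memory than any work-conserving scheduler on a locally feed-forward network, and no more than any scheduler on a tree or a two-stage switch.
\item In Section~\ref{sec:opt}, we show that in general networks the separation itself has a price. The best private memory is at most $H$ times the best shared memory, and no smaller factor is valid. With an integer speedup $\kappa$, the worst factor is $H^{\Theta(1/\kappa)}$, up to absolute constant factors.
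\end{itemize}

\section{Network Calculus Background}

Let $\fn$ be the set of left-continuous, non-decreasing functions $f:\mathbb{R}^+\to\mathbb{R}^+$ with $f(0)=0$. We write $f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}$, $f^{-1}(x)=\inf\{t\mid f(t)\ge x\}$ and $v(f,g)=\sup_{t\ge 0}\{f(t)-g(t)\}$. In Eq.~\eqref{eq:theta}, $\delta_\theta(t)$ is $0$ for $t\le\theta$ and $\infty$ otherwise.

\begin{defn}[Arrival Curve]
A process $A\in\fn$ has arrival curve $\alpha$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. The curve is \emph{PWL concave} if $\alpha(0)=0$ and $\alpha(t)=\min_k\{b_k+r_kt\}$ for $t>0$, with finitely many $b_k,r_k\ge0$.
\end{defn}

Such a curve is sub-additive, so a flow may be \emph{greedy from time $s$}, that is, $A(t)=\alpha([t-s]^+)$. Concavity also gives
\begin{equation}\label{eq:flat}
  \frac{\alpha(\tau)}{\tau}\,\min\{t,\tau\}\le\alpha(t)\qquad(\tau>0,\ t\ge0).
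\end{equation}
Hence a flow may send at any rate up to $\alpha(\tau)/\tau$ for a total time of $\tau$.

\begin{defn}[Service Curve]
A server with arrivals $A$ and departures $D$ offers the service curve $\beta$ if $D\ge A\otimes\beta$. The curve is \emph{PWL convex} if it is the maximum of finitely many rate-latency curves with positive finite rates.
\end{defn}

Such a curve is continuous, unbounded and super-additive, and $\beta(\beta^{-1}(x))=x$. We call a server \emph{lazy} if $D=A\otimes\beta$. Its output rate then never exceeds the largest slope of $\beta$.

\begin{defn}[FIFO Server]\label{def:fifo}
A server with per-flow arrivals $A_i$ and departures $D_i$ is \emph{FIFO} if, for all $t$ and $u$, the vectors $(D_i(t))_i$ and $(A_i(u))_i$ are comparable in the componentwise order.
\end{defn}

At a FIFO server, $\sum_iD_i(t)\ge\sum_iA_i(u)$ thus implies $D_i(t)\ge A_i(u)$ for every $i$. Every aggregate output $D\in\fn$ with $D\le\sum_iA_i$ can be split in FIFO order. To do so, complete the curve $u\mapsto(A_i(u))_i$ to a continuous monotone path, and take the point of the path with coordinate sum $D(t)$. If FIFO departures are already prescribed up to some time, we lay the path through them.

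\section{System Model}\label{sec:model}

A \emph{network} has finitely many servers $e$ and flows $i$. Flow $i$ has a PWL concave arrival curve $\alpha_i$ with parameters $b_{ik},r_{ik}$, and a route $P_i$ of at most $H$ distinct servers. Server $e$ has a \emph{line rate} $L_e\in(0,\infty]$ and is crossed by the set of flows $I_e$.

A \emph{trajectory} consists of arrivals $A_{i,e}\in\fn$ and departures $D_{i,e}\in\fn$ with $D_{i,e}\le A_{i,e}$, for $e\in P_i$. The departures of a flow from one server are its arrivals at the next. Its arrivals $A_i$ at the first server have arrival curve $\alpha_i$, and $D_i$ denotes its departures from the last server. We write $A_e$ and $D_e$ for the sums over $I_e$ and require $D_e(t)-D_e(s)\le L_e(t-s)$ for $s<t$.

\begin{defn}[Shared and Private Memory]
For a set of trajectories, let
\[
 Q_e=\sup\,(A_e-D_e)(t),\quad q_i=\sup\,(A_i-D_i)(t),\quad q_{i,e}=\sup\,(A_{i,e}-D_{i,e})(t),
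\]
where each supremum is over all its trajectories and all times. We define
\[
 M=\sum_eQ_e,\qquad S=\sum_iq_i,\qquad \Shop=\sum_i\sum_{e\in P_i}q_{i,e}.
\]
\end{defn}

Here $M$ is the memory needed with one shared buffer per server. The memory $S$ is needed if each flow keeps its data in one private buffer until the last server has processed it, and $\Shop$ is needed if it has a private queue at every hop. For one server, $S=\Shop$ describes the system of \cite{whs}, and $S/M-1$ is the penalty in terms of exact worst cases. Since $q_{i,e}\le q_i\le\sum_{f\in P_i}q_{i,f}$, we always have
\begin{equation}\label{eq:hop}
  S\le\Shop\le H\,S .
\end{equation}

We consider two kinds of sets of trajectories. In a \emph{FIFO network}, each server has a PWL convex service curve $\beta_e$ with slopes at most $L_e$. We take all trajectories in which every server is FIFO and offers $\beta_e$ to its aggregate.

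A \emph{policy} $\pi$, on a network with finite line rates, is any set of trajectories that contains at least one for every admissible input $(A_i)_i$. Thus a policy may idle, coordinate the servers, and even know the future. It is \emph{causal} if the departures up to each time are determined by the input up to that time. It is \emph{work-conserving} if every server always offers $\beta_e(t)=L_et$, whatever the order of service.

\begin{defn}[Locally Feed-Forward]
A set of routes is \emph{feed-forward} if some total order of the servers makes all of them increasing. A network is \emph{locally feed-forward} if, for each server $e$, the routes through $e$ are feed-forward.
\end{defn}

This allows cyclic dependencies, as the following lemma shows. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:sp}
Let the servers be the directed links of a graph in which every link has a reverse link of the same positive length. If all routes are shortest paths, then the network is locally feed-forward.
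\end{lem}

\begin{defn}[Types of FIFO Networks]
A FIFO network is of
\begin{itemize}
\item \emph{type A} if all line rates are infinite, with any topology;
\item \emph{type B} if it is feed-forward, with any line rates;
\item \emph{type C} if it is locally feed-forward and $\beta_e(t)=L_et$ for all $e$.
\end{itemize}
\end{defn}

Type A uses the server model of \cite{whs}. Type C consists of ordinary constant-rate links.

\section{Derivation of the Segregation Penalty in FIFO Networks}\label{sec:fifo}

We compare $S$ with $M$ without computing either of them. First, the worst-case backlog of a server limits the traffic that can reach it.

\begin{lem}\label{lem:agg}
Consider a FIFO network of type A, B or C, or a work-conserving policy on any network. Every trajectory satisfies
\[
  A_e(u)-A_e(s)\le Q_e+\beta_e(u-s)\qquad\text{for all $e$ and all } s\le u .
\]
\end{lem}

For numbers $d_e\ge0$, we write from now on
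\[
  \tau_i\coloneqq\sum_{e\in P_i}d_e .
\]
Adding up per-server delays, as in total flow analysis (see \cite{plp}), gives a per-flow backlog bound.

\begin{lem}\label{lem:delay}
In the setting of Lem.~\ref{lem:agg}, let all servers be FIFO. If $\beta_e(d_e)\ge Q_e$ for all $e$, then $q_i\le\alpha_i(\tau_i)$ for all $i$.
\end{lem}

It remains to bound $\sum_i\alpha_i(\tau_i)$ by the server backlogs. The difficulty is that the curves $\alpha_i$ describe the traffic at the sources. A server behind slower links may never see this traffic, so $Q_e$ can be much smaller than $v(\sum_{i\in I_e}\alpha_i,\beta_e)$. We therefore build a separate input for each server, which reaches that server undistorted. The flows claim link capacity in the order of decreasing $\tau_i$, and whatever does not fit is charged to the server that stops it.

\begin{thm}[Window Inequality]\label{thm:window}
Consider a FIFO network of type A, B or C, or a work-conserving policy on a locally feed-forward network. For all $d_e\ge0$,
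\begin{equation}\label{eq:window}
  \sum_i\alpha_i(\tau_i)\le M+\sum_e\beta_e(d_e).
\end{equation}
\end{thm}

\begin{proof}
Flows with $\tau_i=0$ contribute nothing. They stay silent and are omitted below. Number the other flows so that $\tau_1\ge\tau_2\ge\cdots$, and let $x_i=\alpha_i(\tau_i)/\tau_i$. For $i=1,2,\dots$, we define along $P_i$ a rate $y_{i,e}$ that reaches $e$ and a rate $z_{i,e}$ that passes $e$. At the first server, $y_{i,e}=x_i$. Further,
\[
  z_{i,e}=\min\Big\{y_{i,e},\ L_e-\sum_{j\in I_e,\,j<i}z_{j,e}\Big\},\qquad y_{i,e'}=z_{i,e},
\]
where $e'$ is the next server on $P_i$. These rates are non-negative and do not increase along a route, and $\sum_{i\in I_e}z_{i,e}\le L_e$.

Fix a server $e$. Let each flow $i\in I_e$ send at rate $y_{i,e}$ during $[0,\tau_i]$, and let all other flows be silent. This is admissible by Eq.~\eqref{eq:flat}. We claim that some trajectory with this input has
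\[
  A_e(t)=G(t)\coloneqq\sum_{i\in I_e}y_{i,e}\min\{t,\tau_i\}.
\]
For type A, let all servers forward without delay. In the other cases, order the servers so that the routes through $e$ are increasing. An active flow $i$ at a server $f$ that precedes $e$ in this order visits $f$ before $e$, so $y_{i,e}\le z_{i,f}$. The active flows at $f$ thus have a total source rate of at most $L_f$. By induction along the order, every such $f$ can forward without delay, and under a work-conserving policy it must. In a FIFO network, we complete the trajectory by making $e$ and the later servers lazy, one after the other. This proves the claim, and Lem.~\ref{lem:agg} gives
\begin{equation}\label{eq:G}
  G(t)\le Q_e+\beta_e(t)\qquad\text{for all }t\ge0 .
\end{equation}

Next, we show that
\begin{equation}\label{eq:charge}
  W_e\coloneqq\sum_{i\in I_e}\big((y_{i,e}-z_{i,e})\,\tau_i+z_{i,e}\,d_e\big)\le Q_e+\beta_e(d_e).
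\end{equation}
Note that $\tau_i\ge d_e$ for all $i\in I_e$.

\noindent\underline{Case I} ($z_{i,e}=y_{i,e}$ for all $i\in I_e$): Then $W_e=G(d_e)$, and Eq.~\eqref{eq:G} applies.

\noindent\underline{Case II} (otherwise): Let $k$ be the first flow in $I_e$ with $z_{k,e}<y_{k,e}$. Then $z_{i,e}=y_{i,e}$ for $i<k$, $z_{i,e}=0$ for $i>k$, and $\sum_iz_{i,e}=L_e<\infty$. By the order of the flows, with all sums over $I_e$,
\[
  G(\tau_k)=\sum_{i\le k}y_{i,e}\tau_k+\sum_{i>k}y_{i,e}\tau_i=L_e\tau_k+\sum_i(y_{i,e}-z_{i,e})\tau_i .
\]
Since the slopes of $\beta_e$ are at most $L_e$, we obtain
\[
  W_e=G(\tau_k)-L_e(\tau_k-d_e)\le Q_e+\beta_e(\tau_k)-L_e(\tau_k-d_e)\le Q_e+\beta_e(d_e).
\]

Finally, we sum Eq.~\eqref{eq:charge} over all servers. Let $z_i$ be the value of $z_{i,e}$ at the last server of $P_i$. The differences $y_{i,e}-z_{i,e}$ telescope along $P_i$ to $x_i-z_i$, and $z_{i,e}\ge z_i$ on $P_i$. So flow $i$ contributes at least $(x_i-z_i)\tau_i+z_i\tau_i=\alpha_i(\tau_i)$ to $\sum_eW_e$.
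\qed
\end{proof}

\begin{thm}[FIFO Segregation Penalty]\label{thm:fifo}
Every FIFO network of type A, B or C satisfies
\[
  S\le2M\qquad\text{and}\qquad\Shop\le2H\,M .
\]
More precisely, for any finite bounds $\bar Q_e\ge Q_e$, the buffer sizes
\begin{equation}\label{eq:size}
  B_i=\alpha_i\Big(\sum_{e\in P_i}\beta_e^{-1}(\bar Q_e)\Big)
\end{equation}
satisfy $q_i\le B_i$ and $\sum_iB_i\le2\sum_e\bar Q_e$. For every $H\ge1$, the factors $2$ and $2H$ cannot be lowered, even for tandems of unit-rate links.
\end{thm}

\begin{proof}
Set $d_e=\beta_e^{-1}(\bar Q_e)$, so that $\beta_e(d_e)=\bar Q_e$. Lem.~\ref{lem:delay} gives $q_i\le B_i$, and Thm.~\ref{thm:window} gives $\sum_iB_i\le M+\sum_e\bar Q_e$. If $M$ is finite, we may take $\bar Q_e=Q_e$. Hence $S\le2M$, and Eq.~\eqref{eq:hop} gives the bound on $\Shop$.

For tightness, take a tandem of $H$ servers with $L_e=1$ and $\beta_e(t)=t$. Let $n\ge2$ token-bucket flows with burst $1$ and rate $1/n$ cross all servers. Each server $e\ge2$ has in addition a one-hop cross flow with burst $2$ and rate $0$. Then $Q_1\le n$. Since the through traffic leaves each server at a rate of at most $1$, we have $Q_e\le2$ for $e\ge2$. So $M\le n+2(H-1)$.

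Fix a through flow $i$. The other through flows send their bursts at time $0$ and nothing else. Flow $i$ sends at rate $1/n$ during $[0,n-1]$ and then sends its burst. None of its data is served before time $n-1$, so $q_{i,1}\ge2-1/n$. This data then leaves server $1$ at unit rate. Given $e\ge2$, let the cross flow of $e$ send its burst at time $n-1$, and let the other cross flows be silent. Server $e$ serves this burst until time $n+1$, by which time all data of flow $i$ has arrived. So $q_{i,e}\ge2-1/n$ as well. Thus $S\ge2n-1$ and $\Shop\ge H(2n-1)$, and we let $n\to\infty$.
\qed
\end{proof}

Eq.~\eqref{eq:size} turns the server backlog bounds of any NC analysis into per-flow buffer sizes, at a cost of at most a factor of two.

\begin{rem}
The factor two also holds for the bounds that are computed in \cite{whs}. At one server, let $\bar Q=v(\alpha_1+\alpha_2,\beta)$ be finite, where $\alpha_2$ is the sum of the cross flows' curves, and choose $\theta=\beta^{-1}(\bar Q)$ in Eq.~\eqref{eq:theta}. For $t>\theta$, we have $\beta(t)\ge\beta(t-\theta)+\bar Q$, hence $\beta^1_\theta(t)\ge\alpha_1(t-\theta)$. So $v(\alpha_1,\beta_\theta^1)\le\alpha_1(\theta)$. The same $\theta$ serves for every flow, and these bounds sum to at most $\bar Q+\beta(\theta)=2\bar Q$. The optimal parameters can only do better.
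\end{rem}

\section{Efficient Calculation of Penalty-Free Buffer Sizes}\label{sec:res}

We now ask whether another scheduler can avoid the penalty. For the rest of the paper, all line rates are finite. The candidate is a known architecture \cite{rrr}: each flow is smoothed to a fixed rate at its entry, and there is no queueing behind that point. The best rates are given by the linear program
\begin{equation}\label{eq:lp}
 R=\min_{\mu\ge0}\Big\{\sum_{i,k}\mu_{ik}b_{ik}\ \Big|\ \sum_k\mu_{ik}=1\ \ \forall i,\quad \sum_{i\in I_e}\sum_k\mu_{ik}r_{ik}\le L_e\ \ \forall e\Big\},
\end{equation}
with $R=\infty$ if it is infeasible. It has one variable per segment of an arrival curve.

\begin{lem}\label{lem:res}
In every network, some causal policy has $M,S,\Shop\le R$. Moreover,
\begin{equation}\label{eq:dual}
  R=\sup_{d}\Big\{\sum_i\alpha_i(\tau_i)-\sum_eL_ed_e\Big\},
\end{equation}
whether the supremum is taken over all $d_e\ge0$ or over all $d_e>0$.
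\end{lem}

The \emph{server graph} has an arc $(e,e')$ if $e'$ directly follows $e$ on some route. It is a \emph{forest} if it has no cycle when directions are ignored; two opposite arcs count as a cycle. It is \emph{two-stage} if the servers split into two sets such that all arcs lead from the first to the second. The next theorem extends the single-link result of \cite{lopresti} to networks.

\begin{thm}[No Penalty under Reservation]\label{thm:res}
\begin{itemize}
\item[(a)] In a locally feed-forward network, every work-conserving policy $\pi$ has $M(\pi)\ge R$.
\item[(b)] If the server graph is a forest or two-stage, every policy $\pi$ has $M(\pi)\ge R$ and $S(\pi)\ge R$. Hence the minima of $M$, $S$ and $\Shop$ over all policies are equal to $R$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Thm.~\ref{thm:window} and Eq.~\eqref{eq:dual}.

For (b), fix $d_e>0$. We give each server a time window $[\sigma_e,\sigma_e+d_e]$, such that windows are adjacent along the routes; compare the time variables in \cite{bjt}. We can choose start times with $\sigma_{e'}=\sigma_e+d_e$ for all arcs $(e,e')$. In a forest, we propagate this equation from one server of each component. In the two-stage case, all windows of the first stage end at a common time, at which those of the second stage begin. By mirroring, we can instead achieve $\sigma_e=\sigma_{e'}+d_{e'}$ for all arcs. In both cases, a shift makes all start times non-negative. Write $P_i=(e_1,\dots,e_h)$.

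With the first choice, let each flow $i$ be greedy from time $\sigma_{e_1}$. As $D_{i,e_{k+1}}\le D_{i,e_k}$ and $D_{i,e_1}(\sigma_{e_1})=0$, we have
\begin{equation}\label{eq:sweep}
  \sum_{e\in P_i}\big(D_{i,e}(\sigma_e+d_e)-D_{i,e}(\sigma_e)\big)\ge D_i(\sigma_{e_1}+\tau_i)\ge\alpha_i(\tau_i)-q_i .
\end{equation}
Summed over all flows, the left side is at most $\sum_eL_ed_e$. By Eq.~\eqref{eq:dual}, $S(\pi)\ge R$.

With the mirrored choice, let each flow $i$ be greedy from time $\sigma_{e_h}$. Now the following sum telescopes:
\[
  \sum_{e\in P_i}\big(A_{i,e}(\sigma_e+d_e)-D_{i,e}(\sigma_e)\big)=A_i(\sigma_{e_h}+\tau_i)-D_i(\sigma_{e_h})=\alpha_i(\tau_i).
\]
At each server, $A_e(\sigma_e+d_e)-D_e(\sigma_e)\le Q_e+L_ed_e$. Summing over all flows gives $M(\pi)\ge R$. The last claim follows from Lem.~\ref{lem:res} and Eq.~\eqref{eq:hop}.
\qed
\end{proof}

Forests include all tandems, with arbitrarily overlapping routes. The two-stage case includes the fluid model of an input-buffered switch, one of the systems that motivate \cite{whs}. Its servers are the input and output ports, and the reservation policy queues data only at the inputs. Under optimal scheduling, splitting the memory of each input into fixed virtual output queues therefore leaves the total memory unchanged.

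\section{The Segregation Penalty under Optimal Scheduling}\label{sec:opt}

Thm.~\ref{thm:res} suggests that sharing never saves memory once the scheduler is well chosen. This is false, and we determine by how much it can fail. We begin with the upper bound. Let $R_\kappa$ be the value of Eq.~\eqref{eq:lp} after all line rates are multiplied by $\kappa$.

\begin{thm}[Upper Bound]\label{thm:upper}
For every network, every policy $\pi$ and every integer $\kappa\ge1$,
\[
  R\le H\,M(\pi)\qquad\text{and}\qquad R_\kappa\le2H^{1/\kappa}M(\pi).
\]
\end{thm}

\begin{proof}
Fix $d_e>0$ and let $t_0=\max_i\tau_i$. Each flow $i$ sends at rate $x_i=\alpha_i(\tau_i)/\tau_i$ during $[t_0-\tau_i,t_0]$. In a trajectory of $\pi$ for this input, the backlogs $p_i=A_i(t_0)-D_i(t_0)$ sum to at most $M(\pi)$. For $e\in P_i$ and $0<w\le\tau_i$,
\[
  D_{i,e}(t_0)-D_{i,e}(t_0-w)\ge D_i(t_0)-A_i(t_0-w)=x_iw-p_i .
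\]
Let $\lambda=H^{1/\kappa}$, and let $j(i,e)$ be the largest $j\in\{0,\dots,\kappa-1\}$ with $\lambda^jd_e\le\tau_i$. For fixed $e$ and $j$, we apply the line rate to the window $w=\lambda^jd_e$ and divide by $\lambda^j$:
\[
  \sum_{i\in I_e:\ j(i,e)=j}\big(x_id_e-\lambda^{-j}p_i\big)\le L_ed_e .
\]
Summing over $e$ and $j$ gives
\[
  \sum_i\alpha_i(\tau_i)-\kappa\sum_eL_ed_e\le\sum_ip_i\sum_{e\in P_i}\lambda^{-j(i,e)} .
\]
For $\kappa=1$, the inner sum is at most $H$. In general, a term with $j(i,e)=\kappa-1$ equals $\lambda/H$, and any other term is less than $\lambda d_e/\tau_i$. So the inner sum is at most $2\lambda$. Both claims follow from Eq.~\eqref{eq:dual}.
\qed
\end{proof}

The factor $H$ has a simple origin. Holding back one unit of a flow frees one unit of capacity at $H$ servers. A shared policy can exploit this if every large set of congested servers contains a whole route. At the same time, private buffers are large if an input can congest the servers of almost every route one after the other. We obtain both properties from concentration of measure, in the spirit of the graphs of Bollob\'as and Erd\H{o}s \cite{be}.

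\begin{defn}[Chain]
For integers $H,m\ge2$, let $T=mH^2$, $N=m^3H^4$ and $U=\mathbb{Z}_T^N$. A coordinate $j$ is \emph{regular} for $(e_1,\dots,e_H)\in U^H$ if $e_k[j]=e_1[j]+k-1$ in $\mathbb{Z}_T$ for all $k$. The sequence is a \emph{chain} if at most $N/(mH)$ coordinates are not regular.
\end{defn}

The entries of a chain are distinct, since it has a regular coordinate. Every $e\in U$ lies on the chain $(e,e+\mathbf 1,\dots,e+(H-1)\mathbf 1)$, where $\mathbf 1$ is the all-ones vector.

\begin{lem}\label{lem:chain}
If $X_1,\dots,X_H\subseteq U$ have at least $|U|/m$ elements each, then there is a chain with $e_k\in X_k$ for all $k$. Moreover, the chains through any fixed $e\in U$ are feed-forward.
\end{lem}

\begin{thm}[The Factor $H$ is Exact]\label{thm:lower}
For every $H\ge2$ and $\varepsilon>0$, there are a locally feed-forward network with routes of at most $H$ servers and a causal policy $\pi$ with $0<M(\pi)<\infty$, such that every policy $\pi'$ has
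\[
  \Shop(\pi')\ge S(\pi')\ge(H-\varepsilon)\,M(\pi).
\]
\end{thm}

\begin{proof}
The servers are the elements of $U$ and a gate $g$. Let $\eta=1/(m|U|)$ and $V=\eta|U|$. Every chain is the route of a \emph{long flow} with arrival curve $\min\{t,H\}$. Every $e\in U$ has a \emph{short flow} with route $(g,e)$ and arrival curve $\eta\min\{t,1\}$. The line rate $L_e$ is the number of long flows through $e$, and $L_g=H$. By Lem.~\ref{lem:chain}, the network is locally feed-forward, with $g$ placed first in every order.

\smallskip\noindent\underline{Private memory.}
Let $\pi'$ be any policy. Choose a coordinate $j$ and a shift $u\in\mathbb{Z}_T$, independently and uniformly at random. Give $e\in U$ the slot $[\sigma_e,\sigma_e+1]$, where $\sigma_e\in\{0,\dots,T-1\}$ represents $e[j]+u$. The short flow of $e$ sends at rate $\eta$ during this slot. Each long flow sends at rate $1$ during the union of the slots of its servers. This input is admissible by Eq.~\eqref{eq:flat}.

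In a trajectory of $\pi'$ for it, let $p_{i,e}=A_i-D_{i,e}$ and $\Delta_{i,e}=p_{i,e}(\sigma_e+1)-p_{i,e}(\sigma_e)$. At any fixed time, $p_{i,e}$ lies in $[0,q_i]$ and does not decrease along the route. During the slot of $e$, the sources of $I_e$ emit $L_e+\eta$, and $e$ serves at most $L_e$. Therefore
\[
  V\le\sum_{e\in U}\sum_{i\in I_e}\Delta_{i,e}.
\]
A short flow contributes at most $q_i$ to the right side, and a long flow at most $Hq_i$. If the route of a long flow has $\sigma_{e_{k+1}}=\sigma_{e_k}+1$ for all $k<H$, then $p_{i,e_{k+1}}(\sigma_{e_{k+1}})\ge p_{i,e_k}(\sigma_{e_k}+1)$, and its contribution telescopes to at most $q_i$. This condition can fail only if $j$ is not regular or if $\sigma_{e_1}>T-H$. Each of these events has probability at most $1/(mH)$. The numbers $q_i$ do not depend on $j$ and $u$, so taking expectations gives
\begin{equation}\label{eq:Slow}
  V\le(1+2/m)\,S(\pi').
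\end{equation}

\smallskip\noindent\underline{Shared memory.}
The policy $\pi$ serves each long flow at its first server as a link of rate $1$ would, except while the flow is \emph{paused}. Its later servers forward it without delay. Short flows wait at the gate. For accounting, we cut the data of each short flow, in order of arrival, into at most $m$ groups. A complete group consists of $H$ pieces of size $\xi=\eta/(mH)$, labelled $1,\dots,H$. A piece is \emph{ready} if its whole group has arrived and it has not yet been selected.

At each time $\ell/m$, $\ell=0,1,\dots$, the policy repeats the following step as long as possible. It finds a chain such that, for all $k$, the short flow of $e_k$ has a ready piece with label $k$, and it selects these $H$ pieces. It then executes the selections one after the other. For each of them, it pauses the long flow of the chain for a time $\xi$, while the gate sends the $H$ pieces at rate $1$ each. The pieces use the capacity of the paused flow and pass their servers without delay. So all line rates are respected, and $\pi$ is causal. There are at most $m|U|$ selections overall. They take a total time of at most $m|U|\xi\le1/m$, so those made at time $\ell/m$ are finished by time $(\ell+1)/m$.

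A server $e\in U$ stores only data of long flows that start at $e$. These arrive at rate at most $1$ each, so their backlog grows only during pauses, by at most $\xi$ per pause. Each such pause consumes one of the at most $m$ pieces of $e$ with label $1$. Hence $Q_e\le m\xi=\eta/H$.

Now consider the gate after the selections at time $\ell/m$. By Lem.~\ref{lem:chain}, there is a label for which fewer than $|U|/m$ short flows have a ready piece. So fewer than $|U|$ ready pieces carry this label. All labels have equally many ready pieces, because a new group adds one of each and a selection removes one of each. The ready pieces thus have volume at most $H|U|\xi=V/m$. The incomplete groups also have volume at most $V/m$. At a time in $[(\ell+1)/m,(\ell+2)/m]$, the gate holds at most this data and the arrivals since time $\ell/m$, which amount to at most $2V/m$. Before time $1/m$, it holds at most $V/m$. Hence $Q_g\le4V/m$ and
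\begin{equation}\label{eq:Mup}
  M(\pi)\le(1/H+4/m)\,V .
\end{equation}
By Eq.~\eqref{eq:Slow} and Lem.~\ref{lem:res}, $R>0$, so $M(\pi)>0$ by Thm.~\ref{thm:upper}. For large $m$, the theorem follows from Eqs.~\eqref{eq:hop}, \eqref{eq:Slow} and \eqref{eq:Mup}.
\qed
\end{proof}

Together with Lem.~\ref{lem:res} and Thm.~\ref{thm:upper}, this shows that the ratio of optimal private to optimal shared memory has supremum exactly $H$. The value is the same for $S$ and $\Shop$, and whether or not policies have to be causal. As the example is locally feed-forward, it also shows that Thm.~\ref{thm:res}(a) fails without work conservation.

\subsection{The Effect of Faster Links}

The network of Thm.~\ref{thm:lower} is huge, and its links are only slightly overloaded. One may hope that slightly faster links always remove the penalty. They do not: the exponent $1/\kappa$ in Thm.~\ref{thm:upper} has the right order, even for a tandem behind a gate. A trade-off of a similar shape, between rate and shared buffer size on a path, appears in \cite{mpr}.

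\begin{thm}[Speedup]\label{thm:speed}
Let $\kappa\ge1$ and $m\ge2$ be integers, and let $H=m^{4\kappa-2}+1$. There are a feed-forward network with $H$ servers and a causal policy $\pi$ with $0<M(\pi)<\infty$, such that every policy $\pi'$ for $\kappa$ times the line rates has
\[
  S(\pi')\ge\tfrac16(H-1)^{1/(4\kappa-2)}\,M(\pi).
\]
\end{thm}

\begin{proof}
Take a tandem of $n=H-1$ servers with line rate $1$, and a gate with line rate $n$. For each level $k=0,\dots,2\kappa-1$, split the tandem into blocks of $w_k=m^{2k}$ consecutive servers. Each block has a flow with arrival curve $\min\{t,w_k\}$, which crosses the gate and then the block. Each level has a total volume of at most $n$.

For $\pi'$, number the tandem servers $e=1,\dots,n$ and set $\sigma_e=e$ and $d_e=1$. Let each flow be greedy from the start of the first window of its block. Eq.~\eqref{eq:sweep} holds with the block in place of $P_i$. Summing it gives $\kappa n\ge2\kappa n-S(\pi')$, so $S(\pi')\ge\kappa n$.

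The policy $\pi$ stores all data at the gate. Initially all levels are closed. A closed level opens as soon as its total backlog is at least $n/m$. The lowest open level is served, with rate $1$ available to each of its flows. This is feasible because its blocks are disjoint. Level $k$ closes after it has been served for a total time $w_k$ since it opened.

A flow of level $k$ has volume at most $w_k$. So the data present at an opening has left by the next closing, and each level opens at most $m$ times. Level $k$ is therefore open but not served for a total time of at most $\sum_{j<k}mw_j\le2w_k/m$. Its backlog grows at a rate of at most $n/w_k$, and does not grow while it is served. As the level is open whenever its backlog exceeds $n/m$, this backlog never exceeds $3n/m$. Thus $M(\pi)\le6\kappa n/m$, which gives the stated inequality. As before, $M(\pi)>0$ follows from Lem.~\ref{lem:res} and Thm.~\ref{thm:upper}.
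\qed
\end{proof}

For $H\ge2$, the speedup $\kappa=\lceil\log_2H\rceil$ gives a factor of at most $4$ by Thm.~\ref{thm:upper}. By Thm.~\ref{thm:speed}, a speedup of $o(\log H)$ guarantees no constant factor.

Thm.~\ref{thm:upper} also yields a bound for constant-rate FIFO links in the topologies that Thm.~\ref{thm:fifo} does not cover.

\begin{cor}\label{cor:cyclic}
In any network, every work-conserving policy with FIFO servers satisfies $S\le(2H^{1/\kappa}+\kappa)M$ for all integers $\kappa\ge1$. In particular, $S\le O(\log H/\log\log H)\cdot M$ as $H\to\infty$.
\end{cor}

\begin{proof}
We may assume $M<\infty$. Let $d_e=Q_e/L_e$. By Lem.~\ref{lem:delay} and Eq.~\eqref{eq:dual}, $S\le\sum_i\alpha_i(\tau_i)\le R_\kappa+\kappa M$. Now apply Thm.~\ref{thm:upper}, and choose $\kappa=\lceil2\ln H/\ln\ln H\rceil$ for the second claim.
\qed
\end{proof}

\section{Conclusion}

We have bounded the memory cost of per-flow buffers in fluid networks with PWL concave arrival curves. In FIFO networks of type A, B or C, the tight factor is $2$ for one buffer per flow and $2H$ for one queue per flow and hop. For finite line rates, a static reservation removes the penalty against all work-conserving policies in locally feed-forward networks, and against all policies in forests and two-stage networks. Against arbitrary policies in arbitrary networks, the tight factor is $H$.

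Two questions remain open. For FIFO networks with finite line rates that are not of type B or C, we do not know whether the factor $2$ holds; Cor.~\ref{cor:cyclic} gives a weaker bound for constant-rate links. For a speedup $\kappa\ge2$, we have located the exponent of $H$ only between $1/(4\kappa-2)$ and $1/\kappa$.

\appendix

\section{Proofs for Section 3 (System Model)}

\begin{proof}[of Lem.~\ref{lem:sp}]
Let $\rho$ be the graph distance, which is symmetric, and fix a link $e=(a,b)$. If a link $f=(x,y)$ precedes $e$ on a shortest path, then $\rho(x,b)>\rho(y,a)$. If it follows $e$ on a shortest path, then $\rho(a,y)>\rho(b,x)$. By symmetry, no link does both. List first the links that precede $e$ on some route, by decreasing $\rho(x,a)$. Then list $e$, then the links that follow $e$ on some route, by increasing $\rho(b,y)$, and then all other links. Every route through $e$ is increasing in this order.
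\qed
\end{proof}

\section{Proofs for Section 4 (Derivation of the Segregation Penalty in FIFO Networks)}

\begin{proof}[of Lem.~\ref{lem:agg}]
Let $s<u$. It suffices to find a trajectory in the given set, marked by primes, with
\[
  A'_e(u)\ge A_e(u)\qquad\text{and}\qquad D'_e(u)\le A_e(s)+\beta_e(u-s).
\]
For type C and for work-conserving policies, the given trajectory will do, because $D_e(u)\le D_e(s)+L_e(u-s)$.

For type B, keep the input and the behaviour of all servers that precede $e$ in the feed-forward order. Make $e$ and all later servers lazy. Then $A'_e=A_e$ and $D'_e=A_e\otimes\beta_e$.

For type A, keep the input, and keep all other processes on $[0,s]$. For $t>s$, every server $f\ne e$ has $D'_{i,f}(t)=A'_{i,f}(t)$. That is, it releases its backlog at once and then forwards without delay. This respects its service curve and Def.~\ref{def:fifo}. No route visits $e$ twice, so $A'_{i,e}(t)=A_i(t)\ge A_{i,e}(t)$ for $t>s$, whatever $e$ does. For $t>s$, let
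\[
  D'_e(t)=\max\{D_e(s),\ A'_e\otimes\beta_e(t)\},
\]
split in FIFO order. This is a trajectory of the FIFO network, and at $t=u$ both terms of the maximum are at most $A_e(s)+\beta_e(u-s)$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lem:delay}]
Fix a trajectory, a server $e$ and a time $u$. For $s\le u$, super-additivity and Lem.~\ref{lem:agg} give
\[
  A_e(s)+\beta_e(u+d_e-s)\ge A_e(s)+\beta_e(u-s)+Q_e\ge A_e(u).
\]
For $u<s\le u+d_e$, the left side is at least $A_e(u)$ by monotonicity. So $D_e(u+d_e)\ge A_e(u)$, and FIFO gives $D_{i,e}(u+d_e)\ge A_{i,e}(u)$ for all $i\in I_e$. Applying this along $P_i$, we get $D_i(u+\tau_i)\ge A_i(u)$. Hence $A_i(t)-D_i(t)\le A_i(t)-A_i([t-\tau_i]^+)\le\alpha_i(\tau_i)$.
\qed
\end{proof}

\section{Proofs for Section 5 (Efficient Calculation of Penalty-Free Buffer Sizes)}

\begin{proof}[of Lem.~\ref{lem:res}]
The first claim is trivial if $R=\infty$. Otherwise, let $\mu$ be optimal, and set $c_i=\sum_k\mu_{ik}r_{ik}$ and $b_i=\sum_k\mu_{ik}b_{ik}$. Then $\alpha_i(t)\le b_i+c_it$. Let the first server of flow $i$ emit $\inf_{s\le t}\{A_i(s)+c_i(t-s)\}$ by time $t$, and let its later servers forward without delay. Flow $i$ leaves each server at a rate of at most $c_i$, so the line rates are respected. It is queued only at its first server, where its backlog is at most $b_i$. Hence $M\le\Shop=S\le\sum_ib_i=R$.

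The dual of Eq.~\eqref{eq:lp} maximizes $\sum_ia_i-\sum_eL_ed_e$ subject to $d_e\ge0$ and $a_i\le b_{ik}+r_{ik}\tau_i$ for all $i,k$. It is always feasible, so linear programming duality gives, also when $R=\infty$,
\[
  R=\sup_{d\ge0}\Big\{\sum_i\min_k\{b_{ik}+r_{ik}\tau_i\}-\sum_eL_ed_e\Big\}.
\]
The expression is continuous in $d$, so the supremum may be restricted to vectors with all $d_e>0$. For these, each minimum equals $\alpha_i(\tau_i)$. For the other vectors, it is at least $\alpha_i(\tau_i)$. This proves both forms of Eq.~\eqref{eq:dual}.
\qed
\end{proof}

\section{Proofs for Section 6 (The Segregation Penalty under Optimal Scheduling)}

\begin{proof}[of Lem.~\ref{lem:chain}]
We use the Efron--Stein inequality \cite[Thm.~3.1]{blm}. It states that if $x$ has independent coordinates, and $x^{(j)}$ arises from $x$ by resampling coordinate $j$ independently, then every square-integrable $f(x)$ satisfies
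\[
  \operatorname{Var}f(x)\le\tfrac12\sum_j\Ex\big(f(x)-f(x^{(j)})\big)^2 .
\]
Let $x$ be uniform on $U$, and let $f_k(x)$ be the Hamming distance from $x+(k-1)\mathbf 1$ to $X_k$. Changing one coordinate changes $f_k$ by at most $1$, so $\operatorname{Var}f_k\le N$. Since $f_k=0$ with probability at least $1/m$, we also have $\operatorname{Var}f_k\ge(\Ex f_k)^2/m$. Thus
\[
  \Ex\sum_{k=1}^Hf_k(x)\le H\sqrt{mN}=\frac{N}{mH}.
\]
Fix an $x$ for which the sum is at most this value, and let $e_k$ be a point of $X_k$ nearest to $x+(k-1)\mathbf 1$. In all but at most $N/(mH)$ coordinates, every $e_k$ agrees with $x+(k-1)\mathbf 1$. These coordinates are regular, so $(e_1,\dots,e_H)$ is a chain.

For the second claim, let $f$ lie on a chain through $e$. Define its offset as the position of $f$ minus the position of $e$ on that chain. Since $1/(mH)<1/2$, any two chains have a common regular coordinate $j$. If both contain $e$ and $f$, then both offsets are congruent to $f[j]-e[j]$ modulo $T$. They lie strictly between $-H$ and $H$, and $T\ge2H$, so they are equal. Ordering the servers by offset, with ties and all other servers placed arbitrarily, makes every chain through $e$ increasing.
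\qed
\end{proof}

\end{document}
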